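# A Heisenberg Limit for Gradient-Based Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Quantum Hamiltonian Descent (QHD), introduced by Leng and Shi, comes with $O(t^{-2})$ guarantees on convex problems. We determine how fast it can be on its most favorable instances. Consider first the continuous dynamics without the gradient-norm penalty ($\beta=0$), which include the original QHD. For every $C^1$ objective on $\mathbb R^d$ whose global minimizers form a nonempty finite set, convex or not, and every finite-energy initial state,
$$\limsup_{t\to\infty}t^4\,\mathbb E[f(X_t)-\min f]\ge d/4 .$$
If there are also finitely many critical points, then $\limsup t^6\,\mathbb E\|\nabla f(X_t)\|^2\ge 8d/(3\sqrt3)$. Convex quartics attain both exponents, and both constants as $d\to\infty$. For larger solution sets, $d$ is replaced by the codimension. For $\beta>0$ and $L$-Lipschitz gradients, the two constants are divided by $1+\beta L$ and its square.

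The exponent 4 also limits the discrete-time algorithm on $L^2(\mathbb R^d)$. This holds for all parameters and fixed step sizes, on every $C^\infty$ convex objective with a Lipschitz gradient and a unique minimizer, and it is attained by one such objective. If the Hessian at the minimizer is nonzero, the exponent is at most 3.

## 1. Introduction

Many first-order methods for the problem $\min_{x\in\mathbb R^d}f(x)$ are best understood through differential equations. Su et al. (2016) modeled Nesterov's accelerated gradient method (NAG) by
$$\ddot X+\tfrac3t\dot X+\nabla f(X)=0. \tag{1}$$
Shi et al. (2022) refined (1) to a high-resolution equation with the extra damping term $\sqrt s\,\nabla^2f(X)\dot X$. Leng et al. (2023) obtained QHD by quantizing the Hamiltonian form of (1). Motivated by the high-resolution equation, Leng and Shi (2025) then proposed **gradient-based QHD**, the evolution $i\partial_t\Psi=\hat H(t)\Psi$ with
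$$\hat H(t)=\frac12\big\|t^{-3/2}(-i\nabla)+\alpha t^{3/2}\nabla f\big\|^2+\frac\beta2t^3\|\nabla f\|^2+(t^3+\gamma t^2)f. \tag{2}$$
Its output is a sample $X_t\sim|\Psi(t)|^2$. The original QHD is the case $\alpha=\beta=\gamma=0$. We assume throughout that $f$ attains its minimum, and we normalize $\min f=0$.

For convex $f$ and suitable parameters, Leng and Shi prove $\mathbb E f(X_t)=O(t^{-2})$. Under a further hypothesis they prove $\mathbb E\|\nabla f(X_t)\|^2=O(t^{-2})$. Their experiments show large gains over QHD, and they leave the long-term behavior of the discrete-time algorithm open.

One could hope to improve these rates by tuning $\alpha,\beta,\gamma$, by preparing a better initial state, or by assuming more about $f$. We ask how much all such choices together can achieve. This calls for a lower bound that holds on each instance separately.

### 1.1 Warm-up: classical vs. quantum dynamics

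The classical equations have no bound of this kind. On $f=\|x\|^2/2$, the high-resolution equation converges exponentially. On $f=\lambda\|x\|^4$, equation (1) has the solutions $X=x_0/t$ with $\|x_0\|^2=1/(4\lambda)$. Along them $t^4f(X)=1/(16\lambda)$, which can be arbitrarily small.

A wave packet cannot imitate these solutions. Under (2) the mass is $t^3$, so a packet of width $\ell/t$ needs momentum of order $\ell t$ to keep contracting. The uncertainty principle adds momentum of order $dt/\ell$. The squared momentum is therefore at least of order $dt^2$, whatever $\ell$ is. Only the growing potential can supply it, and doing so requires $\mathbb Ef\gtrsim d/t^4$. Our proofs make this heuristic rigorous by replacing the width with an entropy.

### 1.2 Overview of contributions

- **A universal limit in continuous time.** For $\beta=0$ and every $C^1$ objective, the upper logarithmic time average of $t^4\mathbb Ef(X_t)$ is at least a quarter of the codimension of the set of minimizers (Theorem 2). A similar bound holds for $t^6\mathbb E\|\nabla f(X_t)\|^2$ (Theorem 4). Both extend to $\beta>0$ when $\nabla f$ is Lipschitz.
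- **The same exponent in discrete time.** On smooth convex objectives with a Lipschitz gradient and a unique minimizer, no parameters, fixed step size or initial state give expected error $O(k^{-4-\epsilon})$. A nonzero Hessian at the minimizer rules out $O(k^{-3-\epsilon})$ (Theorem 5). In particular, strong convexity never gives linear convergence in this class.
- **Matching examples.** The objective $\|x\|^4/d$ attains the constant $d/4$ up to an additive $1/4$. Another quartic attains the gradient constant asymptotically (Theorem 8). With $\alpha=0$, the discrete-time algorithm attains the rate $k^{-4}$ at every step size, for a suitable objective and initial state (Theorem 9).

**Organization.** Section 2 reviews related work. Section 3 rewrites the dynamics and records the identities we need. Sections 4 and 5 give the lower bounds in continuous and discrete time. Section 6 gives the examples, and Section 7 concludes. Technical proofs are in the appendices.

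## 2. Related work

**NAG-related ODEs.** Attouch et al. (2018) and Aujol et al. (2019) studied (1) on objectives that behave like $\|x\|^q$. The exponents $6q/(q+2)$ and $2q/(q-2)$ appear in their results, and these meet at $q=4$ with value 4. The explicit solution in Section 1.1 belongs to a family used by Attouch et al. These results concern particular geometries and particular trajectories.

**Convergence of QHD.** Leng et al. (2023), Leng et al. (2025) and Chakrabarti et al. (2025) proved Lyapunov upper bounds. Chakrabarti et al. also argue that their general rate has essentially the best dependence on the schedule, and they prove a query lower bound under a no-fast-forwarding assumption. Abe and Nagai (2026) estimate convergence times from a quadratic approximation of the equation for the mean position. They also describe the $\alpha$-term in (2) as a vector potential. We know of no earlier lower bound for QHD that holds for each objective and each initial state.

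**Tools.** Gauge transformations and the lens transform (Niederer, 1973) are classical. Bounds on the rate of change of position entropy are known in the study of quantum dynamics; see Garbaczewski (2005) and Hamazaki (2022). Lemma 6 is a weighted form of the argument behind the quantum union bound (Sen, 2012; Gao, 2015). Estimate (9) is a form of IMS localization.

## 3. Gradient-based Hamiltonian dynamics

### 3.1 Removing the vector potential

In continuous time we assume $f\in C^1(\mathbb R^d)$, $\alpha,\gamma\in\mathbb R$ and $\beta\ge0$. Put
$$\omega=\gamma-3\alpha,\qquad V=f+\tfrac\beta2\|\nabla f\|^2,\qquad M=\{f=0\}=\{V=0\}.$$
We consider times $t\ge T_0>\max(0,-\omega)$. The substitution $\Phi=e^{i\alpha t^3f}\Psi$ preserves the law of $X_t$ and turns (2) into
$$i\partial_t\Phi=\tilde H(t)\Phi,\qquad \tilde H(t)=-\frac{\Delta}{2t^3}+W_t,\qquad W_t=t^3V+\omega t^2f\ge0. \tag{3}$$

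Let $Q=\{\phi\in H^1:\int V|\phi|^2<\infty\}$ be the space of finite-energy states. A *solution* is a normalized $\Phi\in C([T_0,\infty);Q)$ that satisfies (3) in the dual space $Q^*$. The forms $\tilde H(t)$ are closed on the common domain $Q$ and depend smoothly on $t$. By Kisyński (1964), a normalized state in $Q$ prescribed at any one time therefore determines a unique solution.

### 3.2 Energy and entropy

Write $\rho=|\Phi|^2$ and $J=\operatorname{Im}(\bar\Phi\nabla\Phi)$. The squared momentum splits into a part due to motion and a part due to localization:
$$K=\|\nabla\Phi\|^2=a^2+b^2,\qquad a^2=\int\frac{\|J\|^2}{\rho},\qquad b^2=\int\frac{\|\nabla\rho\|^2}{4\rho},$$
where the integrals are over $\{\rho>0\}$. We measure concentration by a nonnegative version of the negative entropy,
$$\mathcal N(t)=\int\zeta(\rho),\qquad \zeta(r)=(1+r)\log(1+r)-r.$$
It is finite by Sobolev embedding.

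**Lemma 1.** *Every solution has the following properties.*

1. *The energy $\mathcal E=t\langle\Phi,\tilde H\Phi\rangle\ge0$ satisfies $\dot{\mathcal E}=-K/t^3+4t^3\mathbb EV(X_t)+3\omega t^2\mathbb Ef(X_t)$.*
2. *For bounded Lipschitz $g$, we have $\frac{d}{dt}\mathbb Eg(X_t)=t^{-3}\int\nabla g\cdot J$.*
3. *$\mathcal N(T)\le\mathcal N(T_0)+\int_{T_0}^T2ab\,t^{-3}dt$.*
4. *Suppose $V$ is locally Lipschitz and $\mathbb E[\|\nabla V\|^2+\|\nabla f\|^2]$ is locally integrable in $t$. Then $K$ is locally absolutely continuous and $\dot K=-2\int\nabla W_t\cdot J$.*

The proof is in Appendix A.

## 4. Convergence analysis

For a nonnegative function $u(t)$, define its upper logarithmic average
$$\operatorname{Av}[u]=\limsup_{T\to\infty}\frac1{\log T}\int_{T_0}^Tu(t)\,\frac{dt}t\ \le\ \limsup_{t\to\infty}u(t).$$
For a nonempty closed set $Z$, let $\operatorname{codim}Z$ be the supremum of the $c\ge0$ such that, for every $R$,
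$$\operatorname{vol}\{x:\|x\|\le R,\ \operatorname{dist}(x,Z)\le\delta\}=O(\delta^c)\quad\text{as }\delta\to0 .$$
This is the Minkowski codimension. It equals $d$ for a finite set and $d-m$ for an $m$-dimensional embedded submanifold.

### 4.1 Case 1: function values

**Theorem 2.** *Let $f\in C^1$, $\alpha,\gamma\in\mathbb R$ and $\beta\ge0$. Every solution satisfies*
$$\operatorname{Av}\big[t^4\,\mathbb EV(X_t)\big]\ge\tfrac14\operatorname{codim}M .$$
*Set $\Lambda=1$ if $\beta=0$, and $\Lambda=1+\beta L$ if $\nabla f$ is $L$-Lipschitz. In either case,*
$$\limsup_{t\to\infty}t^4\,\mathbb Ef(X_t)\ge\frac{\operatorname{codim}M}{4\Lambda}.$$

**Remark.** For $\beta=0$ the constant depends neither on the scale of $f$ nor on the initial state. No such bound can hold at one prescribed time, because the state at that time can be chosen freely and evolved backward.

The proof rests on the next lemma. It says that a solution with little kinetic energy cannot travel far after time $t$. If it converges at all, it must already lie within distance about $1/t$ of its target.

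**Lemma 3.** *Let $\ell\ge0$ be continuous with nonempty zero set $Z$. Suppose $\operatorname{Av}[K/t^2]<\infty$ and $\liminf_{t\to\infty}\mathbb E\ell(X_t)=0$. Then*
$$\operatorname{Av}[2ab/t^2]\ge\operatorname{codim}Z.$$

*Proof.* By assumption, $A(T)=\int_{T_0}^TKt^{-3}dt=O(\log T)$. Cauchy–Schwarz on dyadic intervals gives
$$D(t):=\int_t^\infty s^{-3}\sqrt{K(s)}\,ds\le\sum_{j\ge0}\frac{A(2^{j+1}t)^{1/2}}{2^jt}=O\Big(\frac{\sqrt{\log t}}t\Big).$$
Since $\int\|J\|\le\sqrt K$, Lemma 1(2) yields
$$|\mathbb Eg(X_s)-\mathbb Eg(X_t)|\le\operatorname{Lip}(g)\,D(t)\qquad(s\ge t). \tag{4}$$

Taking $g=\min(1,(\|x\|/R-1)_+)$ gives
$$\mathbb P(\|X_t\|>2R)\le\mathbb P(\|X_{T_0}\|>R)+D(T_0)/R.$$
Hence the laws of $X_t$ are tight.

Next take $g=\min(1,\operatorname{dist}(\cdot,Z))$, and choose $s_n\to\infty$ with $\mathbb E\ell(X_{s_n})\to0$. The function $\ell$ has a positive lower bound on each compact set disjoint from $Z$. Together with tightness, this gives $\mathbb Eg(X_{s_n})\to0$. By (4), $\mathbb Eg(X_t)\le D(t)$ for every $t$.

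The claim is trivial if $\operatorname{codim}Z=0$. Otherwise fix $0<c<\operatorname{codim}Z$ and $0<\epsilon<1$. For a large fixed $R$ and all large $t$, the set
$$B=\{\|x\|\le R,\ \operatorname{dist}(x,Z)\le t^{-1+\epsilon}\}$$
has probability $q\ge1-\epsilon$ and volume $|B|=O(t^{-c(1-\epsilon)})$. The function $\zeta$ is convex and nonnegative, and $\zeta(r)\ge r\log r-r$. Jensen's inequality gives
$$\mathcal N(t)\ge|B|\,\zeta(q/|B|)\ge q\log(1/|B|)-1\ge c(1-\epsilon)^2\log t-O(1).$$
Apply Lemma 1(3), then let $\epsilon\to0$ and $c\to\operatorname{codim}Z$. ∎

*Proof of Theorem 2.* We may assume $c_1=\operatorname{Av}[t^4\mathbb EV]<\infty$, so that $\liminf\mathbb EV=0$. Integrate Lemma 1(1), using $\mathcal E(T)\ge0$ and $f\le V$:
$$\int_{T_0}^T\frac K{t^3}\,dt\le\mathcal E(T_0)+\int_{T_0}^T\Big(4+\frac{3|\omega|}t\Big)t^3\,\mathbb EV\,dt .$$
Thus $\operatorname{Av}[K/t^2]\le4c_1$. Since $2ab\le K$, Lemma 3 with $\ell=V$ gives $\operatorname{codim}M\le4c_1$.

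For the second claim, a nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Lf$. Hence $V\le\Lambda f$. ∎

**Remark (other schedules).** Consider the QHD Hamiltonian $-\frac12e^{\alpha_t-\gamma_t}\Delta+e^{\alpha_t+\beta_t+\gamma_t}f$, with $\dot\beta_t=\dot\gamma_t=e^{\alpha_t}$ and $\beta_t\to\infty$. Its known guarantee for convex $f$ is $O(e^{-\beta_t})$. The time change $t'=e^{\beta_t/2}$ and a dilation reduce it to (3) with $\beta=\omega=0$, with the objective multiplied by the constant $2e^{\gamma_t-\beta_t}$. Theorem 2 then gives
$$\limsup_{t\to\infty} e^{\beta_t+\gamma_t}\,\mathbb Ef(X_t)\ge\tfrac18\operatorname{codim}M.$$
When $\operatorname{codim}M>0$, the known rate can therefore at best be squared.

### 4.2 Case 2: gradient norms

**Theorem 4.** *Assume $\beta=0$, or that $\beta>0$ and $\nabla f$ is $L$-Lipschitz. Let $\Lambda$ be as in Theorem 2 and $Z=\{\nabla f=0\}$. Every solution satisfies*
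$$\operatorname{Av}\big[t^6\,\mathbb E\|\nabla f(X_t)\|^2\big]\ge\frac{8}{3\sqrt3}\cdot\frac{\operatorname{codim}Z}{\Lambda^2}.$$

*Proof.* Call the left side $c_2$ and assume it is finite. Put $w^2=\mathbb E\|\nabla W_t(X_t)\|^2$. Since $\|\nabla V\|\le\Lambda\|\nabla f\|$ almost everywhere, Lemma 1(4) applies and $\operatorname{Av}[w^2]\le\Lambda^2c_2$. By Cauchy–Schwarz and the inequality $xy\le\frac38x^2+\frac23y^2$,
$$\frac d{dt}\frac K{2t^2}\le-\frac{a^2+b^2}{t^3}+\frac{wa}{t^2}\le\frac1t\Big(\frac38w^2-\frac{a^2/3+b^2}{t^2}\Big).$$
Integration gives $\operatorname{Av}[(a^2/3+b^2)/t^2]\le\frac38\Lambda^2c_2$. In particular, $\operatorname{Av}[K/t^2]<\infty$. Now apply Lemma 3 with $\ell=\|\nabla f\|^2$, and use $2ab\le\sqrt3\,(a^2/3+b^2)$. ∎

## 5. The discrete-time quantum algorithm

### 5.1 Time discretization

Algorithm 1 of Leng and Shi (2025) fixes a step size $h>0$, sets $t_k=kh$, and splits (2) into three factors:
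$$\Psi_k=U_k\Psi_{k-1},\qquad U_k=S_k\,\mathcal T\,u_k .$$
Here $S_k=e^{i\tau_k\Delta/2}$ with $\tau_k=h/t_k^3$, and $u_k$ is multiplication by
$$u_k=\exp\Big(-ih\Big[\tfrac{\alpha^2+\beta}2t_k^3\|\nabla f\|^2+(t_k^3+\gamma t_k^2)f\Big]\Big).$$
The middle factor $\mathcal T=\exp(-ih\frac\alpha2\{-i\nabla,\nabla f\})$ transports the state along the flow $Y_s$ of the vector field $\alpha\nabla f$:
$$(\mathcal T\psi)\circ Y_h=(\det DY_h)^{-1/2}\,\psi. \tag{5}$$
We work on $L^2(\mathbb R^d)$, with no spatial grid, and write $F_k=\int f|\Psi_k|^2$ for the expected error.

### 5.2 Iteration lower bound

**Theorem 5.** *Let $f$ be convex and $C^\infty$, and let $M$ be compact with empty interior. If $\alpha\ne0$, assume also that $\nabla f$ is Lipschitz, so that the flow in (5) is complete. For all $\alpha,\beta,\gamma\in\mathbb R$, all $h>0$, all unit vectors $\Psi_0\in L^2$ and all $\epsilon>0$:*

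1. *$\sum_kk^{3+\epsilon}F_k=\infty$. Hence $F_k$ is not $O(k^{-p})$ for any $p>4$.*
2. *If $\nabla^2f\neq0$ at some minimizer, then $k^{3+\epsilon}(F_{k-1}+F_k)\to\infty$.*

**Remark.** At a fixed step size the iterates need not follow the continuous dynamics. The splitting also destroys both the gauge equivalence and the energy identity, so the proof of Theorem 2 does not carry over.

We instead compare the algorithm with a process that absorbs the wave function where $f$ is large. The following lemma bounds the cost of this comparison. Its errors add in squares, which lets us work with expected values of $f$.

**Lemma 6.** *Let $u$ and $c$ be functions with $|u|=1$ and $0\le c<1$ almost everywhere. For $\psi,\phi\in L^2$,*
$$\|u\psi-c\phi\|^2\le\|\psi-\phi\|^2+\int\frac{|u-c|^2}{1-c^2}|\psi|^2 .$$

*Proof.* Write $u\psi-c\phi=(u-c)\psi+c(\psi-\phi)$. Apply Cauchy–Schwarz pointwise against the unit vector $(\sqrt{1-c^2},c)$. ∎

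We also need a dichotomy for smooth convex functions.

**Lemma 7.** *Let $f$ be as in Theorem 5, with $0\in M$, and let $0<\eta<1/4$. There is a constant $C$ such that, on $\{f\le1\}$:*

1. *$x^\top\nabla^2f(0)\,x\le Cf(x)^{1-\eta}$.*
2. *If $\nabla^2f(0)=0$, then $\|D^jf(x)\|\le Cf(x)^{1-j/4-\eta}$ for $j=1,2,3$.*

If the Hessian is nonzero, a small error confines the state to a slab too thin to survive one kinetic step. If it vanishes, the absorbing process gains momentum too slowly to concentrate. Appendix B proves Lemma 7 and Theorem 5.

## 6. Extremal examples

### 6.1 Continuous time

**Theorem 8.** *Let $\beta\ge0$ and $\omega\ge0$.*

1. *If $f$ is a homogeneous quartic polynomial that is positive away from $0$, every solution has $\mathbb EV(X_t)=O(t^{-4})$.*
2. *Let $f=\|x\|^4/d$. There is a constant $c_d\in[\frac d4,\frac{d+1}4]$ such that, for every $\epsilon>0$, some solution has $\limsup t^4\mathbb EV(X_t)\le c_d+\epsilon$. If $\beta=\omega=0$, some solution has $\mathbb Ef(X_t)=c_dt^{-4}$ for all $t$.*
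3. *Let $f=2\|x\|^4/(3\sqrt3\,d)$ and $\beta=\omega=0$. Some solution has $t^6\mathbb E\|\nabla f(X_t)\|^2=\frac{8d}{3\sqrt3}+O(\sqrt d)$ for all $t$.*

**Remark.** Adding coordinates on which $f$ does not depend shows that the codimension in Theorems 2 and 4 cannot be replaced by the ambient dimension.

**Remark.** The convex benchmark of Leng and Shi is $(x+y)^4/256+(x-y)^4/128$, run with $\beta=0$ and $\omega=5.3$. By Theorems 2 and 8, continuous-time QHD and gradient-based QHD on $\mathbb R^2$ both have convergence exponent exactly 4 on this function. No $C^1$ objective with finitely many minimizers gives either method a larger exponent.

### 6.2 Discrete time

**Theorem 9.** *Let $f=\frac4d\big((1+\|x\|^4)^{1/4}-1\big)$, which satisfies the hypotheses of Theorem 5. For $\alpha=0$, any $\beta,\gamma\in\mathbb R$ and any $h>0$, there is a unit vector $\Psi_0$ with $t_k^4F_k\to c_d$.*

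Both theorems are proved in Appendix C.

## 7. Conclusion and future work

Under the stated hypotheses, the $t^{-2}$ guarantees of gradient-based QHD can improve at most to $t^{-4}$ for function values and $t^{-6}$ for squared gradient norms. The original QHD already attains both exponents. In discrete time, the best exponent for function values on the class of Theorem 5 is again 4.

Several questions remain open. We have not shown that $d/4$ is a lower bound on the constant in discrete time, and Theorem 5 does not cover non-convex objectives. We do not know whether the factor $\Lambda$ is needed. Finally, our bounds concern expectations, and the corresponding limits for quantiles of the error remain to be determined.

## References

- Abe, Y. and Nagai, R. Quantum Riemannian Hamiltonian descent. arXiv:2603.28624, 2026.
- Attouch, H., Chbani, Z., Peypouquet, J., and Redont, P. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 2018.
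- Aujol, J.-F., Dossal, C., and Rondepierre, A. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.*, 2019.
- Chakrabarti, S., Herman, D., Watkins, J., Fontana, E., Augustino, B., Kim, J. L., and Pistoia, M. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332, 2025.
- Gao, J. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- Garbaczewski, P. Differential entropy and time. *Entropy*, 2005.
- Hamazaki, R. Speed limits for macroscopic transitions. *PRX Quantum*, 2022.
- Kisyński, J. Sur les opérateurs de Green des problèmes de Cauchy abstraits. *Studia Math.*, 1964.
- Leng, J., Hickman, E., Li, J., and Wu, X. Quantum Hamiltonian descent. arXiv:2303.01471, 2023.
- Leng, J. and Shi, B. Quantum optimization via gradient-based Hamiltonian descent. *ICML*, 2025. arXiv:2505.14670.
- Leng, J., Zheng, Y., Jia, Z., Fan, L., Zhao, C., Peng, Y., and Wu, X. Quantum Hamiltonian descent for non-smooth optimization. arXiv:2503.15878, 2025.
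- Niederer, U. The maximal kinematical invariance group of the harmonic oscillator. *Helv. Phys. Acta*, 1973.
- Nirenberg, L. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 1959.
- Sen, P. Achieving the Han–Kobayashi inner bound for the quantum interference channel. *ISIT*, 2012.
- Shi, B., Du, S. S., Jordan, M. I., and Su, W. J. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 2022.
- Su, W., Boyd, S., and Candès, E. J. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.

## Appendix A. Proof of Lemma 1

A subscript $\delta$ denotes mollification in time at scale $\delta$.

**(1)** Since $i\dot\Phi_\delta=(\tilde H\Phi)_\delta$, we have
$$\frac d{dt}\langle\Phi_\delta,\tilde H\Phi_\delta\rangle=\langle\Phi_\delta,(\partial_t\tilde H)\Phi_\delta\rangle+2\operatorname{Re}\langle\dot\Phi_\delta,\tilde H\Phi_\delta-(\tilde H\Phi)_\delta\rangle .$$
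Continuity of $\Phi$ in $Q$ gives $\|\dot\Phi_\delta\|_Q=o(1/\delta)$. Smoothness of $\tilde H$ gives $\|\tilde H\Phi_\delta-(\tilde H\Phi)_\delta\|_{Q^*}=O(\delta)$. Both estimates are locally uniform in $t$. Letting $\delta\to0$ yields
$$\tfrac d{dt}\langle\tilde H\rangle=\langle\partial_t\tilde H\rangle. \tag{6}$$
Hence $\dot{\mathcal E}=\langle\partial_t(t\tilde H)\rangle$, which is the claim.

**(2)** Multiplication by $g$ is bounded on $Q$. Therefore
$$\tfrac d{dt}\langle\Phi,g\Phi\rangle=2\operatorname{Im}\langle g\Phi,\tilde H\Phi\rangle=t^{-3}\int\nabla g\cdot J.$$

**(3)** For $R>1$, define $\zeta_R$ by $\zeta_R(0)=0$ and $\zeta_R'(r)=\log\frac{1+r}{1+r/R}$. Then $\zeta_R'$ is bounded and $0\le r\zeta_R''(r)\le1$. So the map $\Phi\mapsto\zeta_R'(|\Phi|^2)\Phi$ is Lipschitz on $L^2$ and bounded on $Q$.

Differentiate $\int\zeta_R(|\Phi_\delta|^2)$. As $\delta\to0$, the factor $\zeta_R'(|\Phi_\delta|^2)\Phi_\delta$ converges weakly in $Q$, and $\dot\Phi_\delta$ converges strongly in $Q^*$. We obtain
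$$\frac d{dt}\int\zeta_R(\rho)=2\operatorname{Im}\langle\zeta_R'(\rho)\Phi,\tilde H\Phi\rangle=t^{-3}\int\zeta_R''(\rho)\,\nabla\rho\cdot J\le\frac{2ab}{t^3}.$$
Integrate in time and let $R\to\infty$, using monotone convergence.

**(4)** For $g=V$ or $g=f$, apply the integrated form of (2) to $\min(g,n)\chi(x/R)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Let $R\to\infty$ and then $n\to\infty$. The hypothesis makes $\|\nabla g\|\,\|J\|$ integrable over space and compact time intervals, so (2) holds for $g$. Thus
$$\tfrac d{dt}\langle t^3W_t\rangle=\langle\partial_t(t^3W_t)\rangle+\int\nabla W_t\cdot J.$$
By (6), $\frac d{dt}\big(K/2+\langle t^3W_t\rangle\big)=\langle\partial_t(t^3W_t)\rangle$. Subtracting gives the claim. ∎

## Appendix B. Technical details of the iteration lower bound

Constants $C$ in this appendix do not depend on the iteration index. Since $f$ is convex and $M$ is compact, all sublevel sets are compact. Since $f\ge0$ is $C^2$, we have $\|\nabla f\|^2\le Cf$ on $\{f\le1\}$. By Grönwall's inequality, whenever $f(x)$ is small enough,
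$$f(Y_s(x))\le Cf(x)\qquad(0\le s\le h). \tag{7}$$

### B.1 Proof of Lemma 7

We use the interpolation inequality on a fixed cube (Nirenberg, 1959):
$$\|D^jg\|_\infty\le C\|g\|_\infty^{1-j/N}\|g\|_{C^N}^{j/N}\qquad(j<N).$$

For part 1, let $g(\theta)=f(\theta x)$ on $[0,1]$. Convexity gives $0\le g\le f(x)$, and each $C^N$ norm of $g$ is bounded uniformly in $x$. For large $N$ we get $g''(0)\le Cf(x)^{1-\eta}$.

For part 2, nonnegativity forces the cubic Taylor term at $0$ to vanish. So $f(y)\le C\|y\|^4$ on $[-1,1]^d$. Suppose $f(x)>0$. Put $r=cf(x)^{1/4}$, where the constant $c$ is so small that $f(rz)\le f(x)$ for all $z\in[-1,1]^d$. Consider
$$g(\theta,z)=f\big((1-\theta)x+\theta rz\big),\qquad(\theta,z)\in[0,1]\times[-1,1]^d .$$
Again $0\le g\le f(x)$, with uniformly bounded $C^N$ norms. For a multi-index $\mu$ of length $j$,
$$j!\,r^j\,|\partial^\mu f(x)|=|\partial_\theta^j\partial_z^\mu g(0,0)|\le Cf(x)^{1-\eta}.$$
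This proves the claim off $M$. It extends to $M$ by continuity, since $M$ has empty interior. ∎

### B.2 Proof of Theorem 5(2)

Move the given minimizer to $0$, and take the first coordinate along a top eigenvector of $\nabla^2f(0)$. Lemma 7(1) gives $x_1^2\le Cf(x)^{1-\eta}$ on $\{f\le1\}$.

Suppose $F_{k-1}+F_k=O(k^{-3-\epsilon})$ along a subsequence. By Markov's inequality and (7), both $\mathcal Tu_k\Psi_{k-1}$ and $\Psi_k$ have mass $o(1)$ outside $\{f\le Ck^{-3-\epsilon/2}\}$. For small $\eta$, this set lies in a slab $\{|x_1|\le\delta_k\}$ with $\delta_k=o(k^{-3/2})$. Let $\Pi_k$ be the projection onto that slab.

The operator $S_k$ is a tensor product of one-dimensional unitaries, whose kernels have modulus $(2\pi\tau_k)^{-1/2}$. The Hilbert–Schmidt bound in the first coordinate gives
$$\|\Pi_kS_k\Pi_k\|\le\frac{2\delta_k}{\sqrt{2\pi\tau_k}}\to0.$$
Hence $\|\Psi_k\|\to0$ along the subsequence, a contradiction. ∎

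### B.3 Proof of Theorem 5(1)

By part 2, we may assume that the Hessian vanishes on $M$. A convex set with empty interior lies in a hyperplane, so we choose coordinates with $0\in M\subset\{x_1=0\}$.

Suppose that $\sum k^{3+\epsilon}F_k<\infty$. Decreasing $\epsilon$ if necessary, assume $\epsilon\le1/5$. Define
$$\sigma=3-\epsilon,\qquad\eta=\epsilon/32,\qquad\vartheta_k=\min\big(\tfrac\pi2,\,k^{\sigma/2}\sqrt f\,\big).$$
The function $\vartheta_k$ is Lipschitz, and $\cos\vartheta_k$ is supported in $\Omega_k=\{f\le\frac{\pi^2}4k^{-\sigma}\}$. Below, $k$ is large.

**Step 1: comparison with an absorbing process.** On $\Omega_k$ we have $|u_k-\cos\vartheta_k|\le Ck^3f$ and $\sin^2\vartheta_k\ge\frac4{\pi^2}k^\sigma f$. Off $\Omega_k$, the quotient below equals $1$, which is at most $k^\sigma f$ there. So, outside the null set $M$,
$$\frac{|u_k-\cos\vartheta_k|^2}{\sin^2\vartheta_k}\le Ck^{3+\epsilon}f .$$

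Take $k_0$ large, and a unit vector $\phi_{k_0}\in H^1$ close to $\Psi_{k_0}$. For $k>k_0$ define
$$\phi_k=S_k\mathcal T(\cos\vartheta_k\,\phi_{k-1}).$$
Lemma 6 gives $\|\Psi_k-\phi_k\|^2\le\|\Psi_{k-1}-\phi_{k-1}\|^2+Ck^{3+\epsilon}F_{k-1}$. We can therefore arrange
$$\|\Psi_k-\phi_k\|\le1/10\qquad\text{for all }k\ge k_0. \tag{8}$$
The absorbed masses $m_k=\|\sin\vartheta_k\,\phi_{k-1}\|^2=\|\phi_{k-1}\|^2-\|\phi_k\|^2$ satisfy $\sum m_k\le1$.

**Step 2: momentum grows sublinearly.** Let $P_k=\|\nabla\phi_k\|$. Pointwise Cauchy–Schwarz against $(\cos\vartheta_k,\sin\vartheta_k)$ gives
$$\|\nabla(\cos\vartheta_k\,\phi_{k-1})\|^2\le P_{k-1}^2+q_k,\qquad q_k=\int\|\nabla\vartheta_k\|^2|\phi_{k-1}|^2. \tag{9}$$
Put $\kappa=\frac12-2\eta$. The gradient of $\vartheta_k$ vanishes off $\Omega_k$. Almost everywhere on $\Omega_k$, Lemma 7(2) gives
$$\|\nabla\vartheta_k\|^2\le\frac{k^\sigma\|\nabla f\|^2}{4f}\le Ck^\sigma f^\kappa\le Ck^{\sigma(1-\kappa)}(\sin^2\vartheta_k)^\kappa .$$
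Hölder's inequality in $x$ yields $q_k\le Ck^{\sigma(1-\kappa)}m_k^\kappa$. Hölder's inequality in $k$ then yields
$$\sum_{k\le n}q_k\le Cn^{(\sigma+1)(1-\kappa)}=Cn^{(4-\epsilon)(1/2+\epsilon/16)}\le Cn^{2-\epsilon/4}.$$

We next bound the effect of $\mathcal T$. Since $\sigma\ge2.8$ and $\eta\le1/160$, Lemma 7(2) and (7) give the following bounds along flow lines that start in $\Omega_k$, for $0\le s\le h$:
$$\|\nabla f\|\le Ck^{-2-\epsilon/8},\qquad\|D^2f\|\le Ck^{-4/3},\qquad\|D^3f\|\le Ck^{-1/2}.$$
We also have $\log\det DY_h=\alpha\int_0^h\Delta f(Y_s)\,ds$. Hence, on $\Omega_k$,
$$\|Y_h(x)-x\|\le Ck^{-2-\epsilon/8},\quad\|(DY_h)^{-1}\|\le1+Ck^{-4/3},\quad\|\nabla\log\det DY_h\|\le Ck^{-1/2}. \tag{10}$$

Differentiate (5), and recall that $S_k$ preserves the norm of the gradient. This gives
$$P_k\le(1+Ck^{-4/3})(P_{k-1}^2+q_k)^{1/2}+Ck^{-1/2}.$$
The product $\prod(1+Ck^{-4/3})$ converges. By induction,
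$$P_n\le C\Big[\Big(P_{k_0}^2+\sum_{k\le n}q_k\Big)^{1/2}+\sum_{k\le n}k^{-1/2}\Big]\le Cn^{1-\epsilon/8}. \tag{11}$$

**Step 3: the uncertainty principle.** For $\delta>0$, let $g=(1-|x_1|/\delta)_+$ and $G_k=\int g|\phi_k|^2$. We track the three operations in one iteration.

- Absorption cannot increase this integral.
- By (10), transport increases it by at most $C\delta^{-1}k^{-2-\epsilon/8}$.
- By the continuity equation and (11), the free evolution increases it by at most $\delta^{-1}\tau_kP_k\le C\delta^{-1}k^{-2-\epsilon/8}$.

So there is a constant $C_1$, independent of $\delta$ and $n$, such that
$$G_k\le G_n+C_1\delta^{-1}n^{-1-\epsilon/8}\qquad(k\ge n\ge k_0).$$

Since $F_k\to0$, the law of $X_k$ concentrates near $M$, where $g=1$. Thus $\int g|\Psi_k|^2\to1$, and (8) gives $\liminf_kG_k\ge0.81$. Choosing $\delta=10C_1n^{-1-\epsilon/8}$, we find $G_n\ge0.7$. On the other hand, the one-dimensional Sobolev inequality and (11) give
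$$G_n\le2\delta\,\sup_{x_1}\int|\phi_n|^2\,dx_2\cdots dx_d\le2\delta P_n=O(n^{-\epsilon/4}).$$
This is a contradiction for large $n$. ∎

## Appendix C. Details of the extremal examples

### C.1 Proof of Theorem 8

Let $f$ be a positive homogeneous quartic. Set $s=\log t$, $y=tx$ and
$$\Phi(t,x)=t^{d/2}e^{-i\|y\|^2/2}\phi(s,y).$$
This change of variables preserves $Q$. Substitution into (3) gives $i\partial_s\phi=\mathcal H(s)\phi$, where
$$\mathcal H(s)=\mathcal H_0+\omega e^{-s}f+\tfrac\beta2e^{-2s}\|\nabla f\|^2,\qquad\mathcal H_0=-\tfrac12\Delta-\tfrac12\|y\|^2+f(y).$$
Moreover, $t^4\mathbb EV(X_t)=\langle f+\frac\beta2e^{-2s}\|\nabla f\|^2\rangle_\phi$.

**Part 1.** The proof of (6) applies to $\mathcal H(s)$ and shows that $\langle\mathcal H(s)\rangle$ is nonincreasing. Since $\|y\|^2\le f(y)+C$, we get $t^4\mathbb EV\le2\langle\mathcal H(s)\rangle+C$, which is bounded.

**The radial ground state.** Fix $\nu>0$ and take $f=\lambda\|y\|^4$ with $\lambda=\nu(1+\nu^2)/(2d)$. We use standard facts about the anharmonic oscillator $\mathcal H_0$. Its spectrum is discrete, its lowest eigenvalue $e_0$ is simple, its normalized ground state $\phi_*$ is Schwartz, and its resolvent preserves the Schwartz class.

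Put $r=d/(2\nu)$ and $\xi=\|y\|^2-r$. Up to an additive constant,
$$\mathcal H_0=\hat N+\lambda\xi^2,\qquad\hat N=\tfrac12(-\Delta+\nu^2\|y\|^2-\nu d)\ge0 .$$
The Gaussian annihilated by $\hat N$ has $\langle\xi^2\rangle=d/(2\nu^2)$. By the variational principle, expectations in $\phi_*$ satisfy
$$\mu:=\langle\hat N\rangle+\lambda\langle\xi^2\rangle\le\frac{\lambda d}{2\nu^2}. \tag{12}$$
If $\beta=\omega=0$, then $\phi=e^{-ie_0s}\phi_*$ is a solution. Along it, $t^4\mathbb Ef$ and $t^6\mathbb E\|\nabla f\|^2$ are constant.

**Part 2.** Take $\nu=1$, so that $\lambda=1/d$, and define $c_d=\langle f\rangle_{\phi_*}$. The virial identity gives
$$4c_d=\langle-\Delta+\|y\|^2\rangle=d+2\langle\hat N\rangle.$$
By (12), this lies in $[d,d+1]$.

For general $\beta,\omega\ge0$, prescribe $\phi(s_1)=\phi_*$. Given $\delta>0$, take $s_1$ so large that $\langle\mathcal H(s_1)\rangle\le e_0+\delta$. For $s\ge s_1$, both $\langle\mathcal H_0-e_0\rangle$ and $\frac\beta2e^{-2s}\langle\|\nabla f\|^2\rangle$ are then at most $\delta$. By the spectral gap, the component $\phi^\perp$ orthogonal to $\phi_*$ satisfies $\int(1+f)|\phi^\perp|^2=O(\delta)$. Hence $t^4\mathbb EV\le c_d+O(\sqrt\delta)$ for $s\ge s_1$.

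**Part 3.** Take $\nu=1/\sqrt3$, so that $\lambda=2/(3\sqrt3\,d)$ and $r=\sqrt3\,d/2$. By (12), $\mu=O(1)$ and $\langle\xi^2\rangle=O(d)$. Testing the eigenvalue equation against $\xi^2\phi_*$ gives
$$\lambda\langle\xi^4\rangle\le\langle\xi\phi_*,(\hat N+\lambda\xi^2)\xi\phi_*\rangle=\mu\langle\xi^2\rangle+2\langle\|y\|^2\rangle=O(d).$$
So $\langle\xi^4\rangle=O(d^2)$, and
$$\langle\|\nabla f\|^2\rangle=16\lambda^2\langle(r+\xi)^3\rangle=16\lambda^2r^3+O(\sqrt d)=\frac{8d}{3\sqrt3}+O(\sqrt d).\qquad∎$$

### C.2 Proof of Theorem 9

The function $(1+\|x\|^4)^{1/4}$ is the $\ell_4$ norm of $(1,\|x\|)$, so $f$ is convex. All its derivatives of positive order are bounded. Also $f\le\|x\|^4/d$, and $f=\|x\|^4/d+O(\|x\|^8)$ near $0$.

**Rescaling.** Write $\Psi_k(x)=t_k^{d/2}\psi_k(t_kx)$ and $z=1/k$. For $k\ge2$ the iteration becomes $\psi_k=\mathcal U(z)\psi_{k-1}$, where
$$\mathcal U(z)\psi=e^{iz\Delta/2}\Big[e^{-izw(z,y)}(1-z)^{d/2}\psi((1-z)y)\Big].$$
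Here, with $t=h/z$,
$$w(z,y)=(1+\gamma/t)\,t^4f(y/t)+\tfrac\beta2t^4\|\nabla f(y/t)\|^2 .$$
By Taylor's formula, $w$ extends smoothly to $z=0$ with $w(0,y)=\|y\|^4/d$. Its derivatives grow at most polynomially in $y$, uniformly for $z\in[0,\frac12]$.

For each Schwartz function $\psi$, the map $z\mapsto\mathcal U(z)\psi$ is therefore smooth from $[0,\frac12]$ to the Schwartz class. Differentiation at $0$ gives
$$\mathcal U(0)=I,\qquad\mathcal U'(0)=-i\mathcal H_1,\qquad\mathcal H_1=e^{-i\|y\|^2/2}\,\mathcal H_0\,e^{i\|y\|^2/2},$$
where $\mathcal H_0$ is the operator of Appendix C.1 for $\|y\|^4/d$.

**An approximate solution.** Set
$$\psi_k^{\rm app}=k^{-ie_0}\sum_{j=0}^7k^{-j}v_j,\qquad v_0=e^{-i\|y\|^2/2}\phi_* .$$
The residual $\psi_k^{\rm app}-\mathcal U(z)\psi_{k-1}^{\rm app}$ equals
$$k^{-ie_0}\sum_{j=0}^7z^j\big[I-(1-z)^{-ie_0-j}\,\mathcal U(z)\big]v_j .$$
In the Taylor expansion of this sum, the coefficient of $z^{j+1}$ is $(i(\mathcal H_1-e_0)-j)v_j$ plus a Schwartz function determined by $v_0,\dots,v_{j-1}$. It vanishes for $j=0$. For $j\ge1$, the operator $i(\mathcal H_1-e_0)-j$ is invertible on the Schwartz class, because $\mathcal H_1$ has real spectrum. So we can choose $v_1,\dots,v_7$ to make the residual $O(k^{-9})$ in every Schwartz seminorm.

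Return to the variable $x$, and let $\|\psi\|_\Sigma=\|\psi\|+\|x\psi\|+\|\nabla\psi\|$. The residual $R_k=\Psi_k^{\rm app}-U_k\Psi_{k-1}^{\rm app}$ satisfies $\|R_k\|_\Sigma=O(k^{-8})$.

**An exact solution.** The factor $u_j^{-1}$ preserves $\|x\psi\|$ and increases $\|\nabla\psi\|$ by at most $Cj^3\|\psi\|$. The factor $S_j^{-1}$ preserves $\|\nabla\psi\|$ and increases $\|x\psi\|$ by at most $\tau_j\|\nabla\psi\|$. Since $\sum\tau_j<\infty$, the product $U_{k+1}^{-1}\cdots U_n^{-1}$ has norm $O(n^4)$ with respect to $\|\cdot\|_\Sigma$. Therefore
$$\Psi_k=\Psi_k^{\rm app}+\sum_{n>k}U_{k+1}^{-1}\cdots U_n^{-1}R_n\qquad(k\ge1)$$
is well defined and solves the iteration exactly, with $\|\Psi_k-\Psi_k^{\rm app}\|_\Sigma=O(k^{-3})$. Its $L^2$ norm is constant and tends to $1$, so $\Psi_0=U_1^{-1}\Psi_1$ is a unit vector.

Finally, $f\le C\|x\|$ gives $\int f|\Psi_k-\Psi_k^{\rm app}|^2=O(k^{-6})$. Dominated convergence gives $t_k^4\int f|\Psi_k^{\rm app}|^2\to c_d$. The triangle inequality in $L^2(f\,dx)$ then yields $t_k^4F_k\to c_d$. ∎
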